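# Encoding-Independent Limits on Learning Disappearance Relations over Parameterized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stan and Lin verify iterated public announcements over parameterized systems by learning the *disappearance relation*, which orders the states of each instance by their time of removal. Their algorithm terminates exactly when this relation is regular, a property that can depend on how states are encoded. We show that no change of encoding helps for two classes of regular systems: fully symmetric systems with any symmetric announcement, and the muddy children puzzle with any regular initial announcement followed by repeated announcements that nobody knows their own state. In both classes, some injective encoding by words or trees makes the relation regular if, and only if, the number of rounds is bounded independently of the number of agents. The proofs use only the number of states removed in each round. We also give a rotation-symmetric puzzle for which re-encoding does help, and a symmetric system for which even the counting abstraction fails under every encoding.

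## 1 Introduction

In the muddy children puzzle [8], each of $n$ children sees every forehead but their own. Their father tells them that someone is muddy, and then asks repeatedly who knows their own state. Each round of silence eliminates the remaining states with the fewest muddy children. The number of rounds grows with $n$, so a specification for all $n$ needs an iterated announcement.

Stan and Lin [16] brought such specifications within reach of regular model checking. States are words, and indistinguishability is given by a finite automaton. Iteration is handled by using Angluin's algorithm [1] to learn the *disappearance relation*: $s\preceq t$ holds when $s$ and $t$ have the same size and $t$ survives at least as long as $s$. The procedure terminates exactly when $\preceq$ is regular.

For the puzzle above, $\preceq$ compares numbers of muddy children, and is not regular when each child is written as one letter. Stan and Lin get around this with a counting abstraction, which merges states and forgets who is muddy. They conclude that termination hinges on the encoding, and propose to make the abstraction systematic using Presburger arithmetic. This leaves two questions. Could a better encoding succeed without merging states? Does merging symmetric states always suffice?

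**Summary of Results.** We allow any injective map from states to words or finite trees as an encoding. It need not be computable or preserve lengths, and only the image of $\preceq$ is required to be regular. Our main theorem (§3) concerns:

* regular systems and announcements that are invariant under all permutations of the agents, apart from a fixed number of distinguished ones;
* the muddy children puzzle in which the father announces an arbitrary regular set of states, and the repeated announcement is that no child knows whether they are muddy.

For both, *a regular encoding of $\preceq$ exists if, and only if, the number of rounds is bounded*. In the bounded case the original encoding already works, and the iteration can be unrolled. On these classes, therefore, no procedure that outputs a word or tree automaton for $\preceq$ can handle an unbounded iteration without merging states.

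The proofs start from a pumping lemma for the numbers of states that disappear together (§4). In symmetric systems, these numbers are too often divisible by a suitable prime (§5). In muddy children puzzles with many rounds, two random states disappear together with probability $\Theta(n^{-1/2})$, whereas automata produce only integer exponents (§6).

Two examples complete the picture (§7). For children standing in a circle, re-encoding can turn an unbounded, non-regular relation into a regular one, so rotation symmetry is not enough for the theorem. We also construct a symmetric system for which no abstraction preserving the number of rounds up to a constant factor has a regular encoding. The proposed Presburger approach is thus incomplete as well.

## 2 Preliminaries

**Automata Background.** A *tree* over a finite alphabet $\Gamma$ is a labelling by $\Gamma$ of a finite, non-empty, prefix-closed subset of $\{0,1\}^*$, called its domain. Words are treated as trees with one branch. The tree $x\otimes y$ superposes $x$ and $y$, with padding where their domains differ. A relation is *regular* if a finite tree automaton accepts the superpositions of its tuples. Regular relations are closed under first-order definitions, and Presburger-definable relations are regular in binary notation [2].

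A *context* is a tree with one unlabelled leaf, the hole. Juxtaposition denotes substitution into the hole, and $V^t$ is the $t$-fold iterate of $V$.

**Counting Sequences.** A sequence is *$\mathbb N$-rational* if it has the form $a(t)=uM^tv$, where the matrix $M$ and the vectors $u,v$ have entries in $\mathbb N$. Such sequences count paths in finite multigraphs. An example is the number of words of length $t$ in a regular language. We use the following standard consequence of Perron–Frobenius theory.

**Fact 2.1** (see [10, Chapter V]). *For every $\mathbb N$-rational sequence $a$ there is $D\ge1$ such that, on each residue class modulo $D$, either $a(t)$ is eventually zero or $a(t)\sim\kappa t^e\lambda^t$ for some $\kappa>0$, $e\in\mathbb N$ and $\lambda\ge1$.*

## 3 The Framework

We first recall the setting of [16], and then state the main theorem.

### 3.1 Iterated Announcements

A *regular Kripke structure* $\mathcal M$ has a regular set of states $S\subseteq\Sigma^*$. A state of length $n$ has agents $0,\dots,n-1$, and its $i$-th letter determines the atomic propositions $p_i$. Each agent $i$ has a reflexive indistinguishability relation between states of equal length. One automaton recognizes all these relations, reading two states with position $i$ marked.

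The logic PPAL has atoms $p_i$, Boolean connectives, quantifiers and simple arithmetic on indices, announcements, and modalities $\langle i\rangle\psi$ ("agent $i$ considers $\psi$ possible"). The states satisfying a closed formula form a regular set [16, §4].

Fix a closed formula $\varphi$. Let $S_0=S$, and let $S_{k+1}$ consist of the states satisfying $\varphi$ in the restriction of $\mathcal M$ to $S_k$. Every $S_k$ is regular.

**Definition 3.1.** For $s,t\in S$, write $s\preceq t$ if $|s|=|t|$ and, for all $k$, $s\in S_k$ implies $t\in S_k$. Let $L_\preceq=\{s\otimes t\mid s\preceq t\}$. The *number of rounds* $R(n)$ is the least $k$ with $S_k\cap\Sigma^n=S_{k+1}\cap\Sigma^n$.

The learning procedure terminates if, and only if, $L_\preceq$ is regular [16, §5.3]. Different lengths evolve independently, so no state of length $n$ is removed after round $R(n)$.

**Definition 3.2.** The pair $(\mathcal M,\varphi)$ is *symmetric* if, for some constant $c$, every $S_k$ is closed under all permutations of the positions $i\ge c$.

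This holds whenever the indistinguishability automaton's language is closed under these permutations, and $\varphi$ uses no index arithmetic besides equality and constants below $c$. The permutations then preserve the truth of every subformula.

**Definition 3.3.** A *muddy children puzzle* has a regular set of states $S\subseteq\{0,1\}^*$, the father's announcement. The proposition $m_i$ holds if letter $i$ is $1$. Child $i$ cannot distinguish states that agree outside position $i$. The *ignorance announcement* is
$$\mathit{ign}\ \equiv\ \forall i:\langle i\rangle m_i\wedge\langle i\rangle\neg m_i .$$

### 3.2 Encodings

A *layered preorder* is a disjoint union of finite total preorders, called *blocks*. Write $x\sim y$ if $x$ and $y$ lie in the same block, and $x\approx y$ if $x\preceq y\preceq x$. The equivalence classes of $\approx$ are simply called *classes*. A disappearance relation is a layered preorder. Its blocks are the non-empty sets $S\cap\Sigma^n$, and such a block has $R(n)$ or $R(n)+1$ classes.

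**Definition 3.4.** A *regular encoding* of a layered preorder is an injective map $e$ from its elements to words or trees such that $\{(e(s),e(t))\mid s\preceq t\}$ is regular.

This is the usual notion of an automatic presentation [2, 12]. By reflexivity, the set of codes is regular. Allowing several codes per element gives nothing more, provided that the relation "codes the same element" is regular [4].

**Theorem 3.5.** *Suppose that $(\mathcal M,\varphi)$ is symmetric, or that $\mathcal M$ is a muddy children puzzle and $\varphi=\mathit{ign}$. The following are equivalent:*

1. *$R(n)$ is bounded;*
2. *$L_\preceq$ is regular;*
3. *$\preceq$ has a regular encoding by words;*
4. *$\preceq$ has a regular encoding by trees.*

*Proof.* If $R(n)\le K$ for all $n$, then
$$L_\preceq=(S\otimes S)\setminus\bigcup_{k\le K}S_k\otimes(S\setminus S_k),$$
where only words of equal length are paired. This language is regular, so (1) implies (2). Clearly (2) implies (3), and (3) implies (4). That (4) implies (1) follows from Theorem 5.1 in the symmetric case, and from Theorem 6.1 in the other. ∎

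## 4 Pumping Layered Preorders

All our lower bounds rest on the following lemma. It adapts the criteria for unbounded ambiguity of Weber and Seidl [17] and Seidl [15]. We give a direct proof.

**Lemma 4.1.** *Suppose that a layered preorder has a regular encoding, and that the number of classes per block is unbounded. Then there are blocks $B_1,B_2,\dots$ such that:*

1. *$|B_t|$, the number of classes in $B_t$, and the number of pairs $y\approx y'$ in $B_t$ are $\mathbb N$-rational in $t$;*
2. *$B_t$ contains $t$ distinct classes $K_{i,j}$, indexed by $i,j\ge0$ with $i+j+1=t$, and*
$$|K_{i,j}|=u\,M_1^{\,i}M_2M_3^{\,j}\,v$$
*for fixed square matrices $M_1,M_2,M_3$ and vectors $u,v$ over $\mathbb N$.*

*Proof.* We identify elements with their codes.

**Normalization.** Pad each tree with a fresh letter, up to the union of the domains in its block. This union is finite. The padding map is first-order definable from $\sim$ and two regular relations: inclusion of domains, and being an extension by the fresh letter. We may therefore assume that all trees in a block have the same domain. Let $\Gamma$ be the resulting alphabet.

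**Counting.** Consider a deterministic bottom-up automaton over an alphabet $\Gamma\times\Gamma'$, and a context $V$ over $\Gamma$. Let $M_V[q,q']$ count the relabellings $V'$ of $V$ over $\Gamma'$ such that $V\otimes V'$ takes state $q$ at the hole to state $q'$ at the root. Composing contexts multiplies these matrices. So if $x$ is built by substituting contexts into one another, the number of $y$ with $x\otimes y$ accepted is the corresponding matrix product between two vectors.

**Finding a context.** Let $Y$ consist of the lexicographically least tree of each class, reading labels in depth-first order. This set is regular. Take a deterministic automaton for $\{x\otimes y\mid x\sim y,\ y\in Y\}$, and delete the states that occur in no accepting run. Let $g$ states remain.

Fix a code $x$, and let $Y_x=\{y\in Y\mid y\sim x\}$. For a node $\xi$, let $\nu(\xi)$ be the number of distinct subtrees that members of $Y_x$ have at $\xi$. At the root, $\nu$ is the number of classes in the block. At a leaf, $\nu\le|\Gamma|$. If $\xi'$ is a child of $\xi$ with the largest value, then
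$$\nu(\xi')\le\nu(\xi)\le|\Gamma|\,\nu(\xi')^2 .$$
Choosing a block with enough classes thus gives arbitrarily many nodes on one branch with distinct values of $\nu$.

Colour each pair of these nodes by the matrix of the context of $x$ between them, with entries capped at $2$. By Ramsey's theorem we obtain nodes $\xi_0,\dots,\xi_{2g+1}$, listed upwards, all of whose pairs have one colour $E$. The relation $E[q,q']>0$ is transitive. Call $q$ *looping* if $E[q,q]>0$. We claim that
$$E[q,q]=2\text{ for some }q,\quad\text{or}\quad E[q,q']>0\text{ for distinct looping }q,q'.\tag{1}$$

Suppose not. Let $y\in Y_x$, and let $q_i$ be the state at $\xi_i$ in the run on $x\otimes y$. Then $E[q_i,q_j]>0$ for $i<j$. Some state repeats among $q_0,\dots,q_g$, and some state repeats among $q_{g+1},\dots,q_{2g+1}$. Both are looping, so they are the same state $q$. The states $q_g$ and $q_{g+1}$ lie on a cycle through $q$. They are therefore looping, and equal to $q$ too.

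Since $E[q,q]=1$, the part of $y$ between $\xi_g$ and $\xi_{g+1}$ is determined by $q$. In turn, $q$ is determined by the subtree of $y$ at $\xi_g$. Hence $\nu(\xi_{g+1})=\nu(\xi_g)$, a contradiction. This proves (1).

**Pumping.** Let $V$ be the context of $x$ between $\xi_0$ and $\xi_1$. By (1), there are states $q,q'$ and relabellings $\alpha,\beta,\gamma$ of $V$, with $\alpha\ne\beta$, such that
$$V\otimes\alpha:q\mapsto q,\qquad V\otimes\beta:q\mapsto q',\qquad V\otimes\gamma:q'\mapsto q'.$$
In the first case of (1), take $q'=q$ and $\gamma=\alpha$. In the second, $\alpha\neq\beta$ by determinism.

Choose a tree $z\otimes z'$ evaluating to $q$, and a context $C\otimes C'$ leading from $q'$ to acceptance. Put
$$x_t=CV^tz,\qquad y_{i,j}=C'\gamma^j\beta\alpha^iz' .$$
For $i+j+1=t$, the tree $x_t\otimes y_{i,j}$ is accepted. These $t$ trees $y_{i,j}$ are distinct because $\alpha\ne\beta$. They belong to $Y$, so their classes are distinct.

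Let $B_t$ be the block of $x_t$, and $K_{i,j}$ the class of $y_{i,j}$. Counting with an automaton for $\approx$ gives the second assertion. Counting with automata for $x\sim y$, for $x\sim y\in Y$, and for $x\sim y\approx y'$ gives the first. ∎

## 5 Symmetric Systems

The result of this section does not require the preorder to come from an announcement. It therefore also applies to coarsenings of a disappearance relation that group several rounds together.

**Theorem 5.1.** *Let $S\subseteq\Sigma^*$ be regular, and let $\preceq$ be a layered preorder whose blocks are the non-empty sets $S\cap\Sigma^n$. Suppose that, for some $c$, every class is closed under permutations of the positions $i\ge c$. If $\preceq$ has a regular encoding, then the number of classes per block is bounded.*

Let $\sigma=|\Sigma|$. Each class is a union of *orbits* under these permutations. An orbit of words of length $n\ge c$ is specified by the first $c$ letters and the letter counts $k_1,\dots,k_\sigma$ of the rest. Its size is the multinomial coefficient $\binom{n-c}{k_1,\dots,k_\sigma}$. At some lengths, very few of these sizes are prime to a given $p$.

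**Lemma 5.2.** *Let $p$ be prime and $n-c=ap^j+b$, where $a,b\in\mathbb N$ and $b<p^j$. At most $\sigma^c(a+1)^\sigma(b+1)^\sigma$ orbits of words of length $n$ have size prime to $p$.*

*Proof.* By Kummer's theorem, the multinomial coefficient is prime to $p$ only if $k_1,\dots,k_\sigma$ add without carries in base $p$. In that case $k_i=a_ip^j+b_i$, with $0\le a_i\le a$ and $0\le b_i\le b$. ∎

*Proof of Theorem 5.1.* Suppose that the number of classes is unbounded, and apply Lemma 4.1.

**Many classes have size prime to $p$.** Let $g$ be the dimension of the matrices. Choose a prime $p>|K_{g,g}|$ that does not divide the lowest non-zero coefficient of the characteristic polynomial of $M_1$, nor that of $M_3$.

Write either polynomial as $X^e\chi(X)$, with $e\le g$ and $p\nmid\chi(0)$. Then $X$ is invertible in the finite ring $\mathbb F_p[X]/(\chi)$. So $\chi$ divides $X^P-1$ modulo $p$, for some $P\ge1$ that we may choose to serve both polynomials. By the Cayley–Hamilton theorem,
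$$M_1^{g+P}\equiv M_1^g,\qquad M_3^{g+P}\equiv M_3^g\pmod p .$$

Put $t_k=2g+1+Pk$, and let $n_k$ be the length of the states in $B_{t_k}$. For $0\le l\le k$, the class $K_{g+Pl,\,g+P(k-l)}$ lies in this block. Its size is congruent to $|K_{g,g}|$, hence prime to $p$. Each of these classes must contain an orbit of size prime to $p$. Thus
$$\text{at least }k+1\text{ orbits at length }n_k\text{ have size prime to }p.\tag{2}$$

**Recovering the lengths.** The encoding does not give us $n_k$, so we estimate it from the block size. Replacing $P$ by a multiple if necessary, Fact 2.1 gives
$$|S\cap\Sigma^{n_k}|=|B_{t_k}|\sim\kappa k^e\mu^k .$$
Apply Fact 2.1 also to $|S\cap\Sigma^n|$, with modulus $D$. By (2), $n_k\to\infty$. For each residue $r$ modulo $D$ that $n_k$ takes infinitely often, we have
$$|S\cap\Sigma^n|\sim\kappa_rn^{e_r}\lambda_r^n\qquad(n\equiv r \bmod D).$$

We show that $\lambda_r>1$. Fix $h$. At any length, at most $\sigma^{c+1}h^\sigma$ orbits have fewer than two letter counts that reach $h$. So for large $k$, the block $B_{t_k}$ contains an orbit with two such counts. That orbit has size at least $\binom{n_k-c}{h}$. Taking $h=e_r+1$ excludes $\lambda_r=1$.

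Also $\mu>1$. Otherwise $n_k=O(\log k)$, which contradicts (2), since there are at most $\sigma^c(n_k+1)^\sigma$ orbits.

Now take logarithms. Along the $k$ with $n_k\equiv r$,
$$n_k\log\lambda_r+e_r\log n_k=k\log\mu+e\log k+\log(\kappa/\kappa_r)+o(1).$$
Hence $n_k/k$ tends to $\theta_r=\log\mu/\log\lambda_r>0$. Substituting $\log n_k=\log k+\log\theta_r+o(1)$ gives constants $\eta_r,\zeta_r$ with
$$n_k=\theta_rk+\eta_r\log k+\zeta_r+o(1).\tag{3}$$

**Choosing a length.** For large $j$, consider the $D+1$ indices
$$D!\,p^j+j^2+l,\qquad 0\le l\le D.$$
Two of them, $k<k'$, give lengths with the same residue $r$. By (3), the integer $n_{k'}-n_k$ equals $\theta_r(k'-k)+o(1)$. The number $\theta_r(k'-k)$ ranges over a finite set independent of $j$, so for large $j$ it must itself be an integer.

It follows that $a=\theta_rD!$ is a positive integer, bounded independently of $j$. By (3) again,
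$$n_k-c=ap^j+b,\qquad b=\theta_rj^2+O(j).$$
For large $j$ we have $0\le b<p^j$. Lemma 5.2 then allows only $O(j^{2\sigma})$ orbits of size prime to $p$. But (2) provides more than $p^j$ of them, a contradiction. ∎

**Example 5.3.** Consider a hat puzzle with a fixed finite set of colours, in which each agent sees all other hats. Let the initial announcement be a Boolean combination of threshold and congruence conditions on the number of hats of each colour. Iterate any formula whose only index relation is equality. This system is symmetric, so its disappearance relation has a regular encoding exactly when the number of rounds is bounded.

## 6 Muddy Children without Symmetry

The father may now announce any regular set, for instance that two neighbouring children are muddy.

**Theorem 6.1.** *In a muddy children puzzle with announcement $\mathit{ign}$, if $\preceq$ has a regular encoding, then $R(n)$ is bounded.*

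Let $L=\{0,1\}^*\setminus S$. Let $\tau(w)$ be the Hamming distance from $w$ to the words of $L$ of the same length, or $\infty$ if there are none. A state satisfies $\mathit{ign}$ exactly when all its neighbours in the cube are still present. By induction,
$$S_k=\{w\mid\tau(w)>k\}.$$
Put $\rho(n)=\max_{|w|=n}\tau(w)$. If $\rho(n)=\infty$, there is one class of length $n$. Otherwise there are $\rho(n)\le n$ classes, namely the level sets of $\tau$ with values $1,\dots,\rho(n)$.

The main step is to show that, when there are many classes, none of them is large. Probabilities below refer to a uniformly random $w\in\{0,1\}^n$.

**Lemma 6.2.** *There are constants $K,C$, depending only on $L$, such that whenever $K<\rho(n)<\infty$,*
$$\Pr[\tau(w)=k]\le C/\sqrt n\qquad\text{for all }k.$$

*Proof.* Take a complete deterministic automaton for $L$, with $g$ states and initial state $q_0$. Call a state *terminal* if it can be reached back from every state reachable from it. Successors of terminal states are terminal, and every state can reach a terminal one. Treating the states one at a time, we obtain a word $b$ that sends every state to a terminal state. Every extension of $b$ does the same.

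Some power of the automaton's edge relation is idempotent. We can therefore choose $h\ge\max(1,|b|)$ such that, if two states are joined by a path whose length is a positive multiple of $h$, they are joined by paths of all such lengths. Write $q\to q'$ in this case. Extend $b$ to length $h$.

Put $\ell=(2h+1)h$ and $K=g\ell$. Suppose that $K<\rho(n)<\infty$, so that $J=\lfloor n/K\rfloor\ge1$. The run on any word of length $n$ visits some state $q$ at two of the times $0,J\ell,\dots,gJ\ell$. If $I$ is the interval between these times, call $(q,I)$ a *loop* of the word. There are at most $g^3$ possible loops.

**No word of $L$ of length $n$ has a loop with $q$ terminal.** Suppose that $v\in L$ has one. Let $T=h\lfloor n/h\rfloor$, and let $s'$ be the state of its run at time $T$. Then $q_0\to q$, $q\to q$ and $q\to s'$.

Given any $w$ of length $n$, go from $q_0$ to $q$ in $h$ steps. Then read the letters of $w$ between times $h$ and $T-h$. This reaches a state $s$ with $q\to s$. As $q$ is terminal, a path of length $h$ from $q$ to $s$ extends to a closed walk. Repeating that walk $2h$ times and deleting its first $h$ steps shows that $s\to q$. Hence $s\to s'$.

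Go from $s$ to $s'$ in $h$ steps, and finish as $v$ does. The word read belongs to $L$ and differs from $w$ in at most $3h\le K$ positions. Since $w$ was arbitrary, this contradicts $\rho(n)>K$.

**Each remaining loop gives an antichain.** Fix $k$ and a loop $(q,I)$ with $q$ not terminal. Let $W$ be the set of words $w$ with $\tau(w)=k$ that have a nearest word in $L$ with this loop. It suffices to prove $\Pr[W]=O(n^{-1/2})$, uniformly in $k$, $q$ and $I$.

Assume $W\neq\emptyset$. Then some word $a$ of length $h$ leads from $q$ to $q$. As $q$ is not terminal, $a\ne b$. Cut $I$ into cells of length $\ell$, of which there are $J'\ge J$. Call a cell of a word *good* if it reads $a^{2h+1}$, and *bad* if it reads $b^{2h+1}$.

Let $w\in W$, and let $v\in L$ be a nearest word with loop $(q,I)$. The run of $v$ visits no terminal state during $I$, so $v$ does not contain $b$ there. Hence $v$ differs from $w$ in at least $2h+1$ positions of each bad cell of $w$.

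Let $s,s'$ be the states of this run at the two ends of such a cell. Then $s\to q$ and $q\to s'$. So some word $ua^{2h-1}u'$, with $|u|=|u'|=h$, also leads from $s$ to $s'$. It differs from a good cell in at most $2h$ positions. These replacements in $v$ can be made independently in different cells. Therefore, turning any non-empty set of bad cells of $w$ into good cells strictly decreases $\tau$, and gives a word outside $W$.

Now condition on the set of cells that are good or bad, and on all letters outside these cells. If there are $X$ such cells, the $2^X$ completions are equally likely. Those in $W$ form an antichain when ordered by their sets of good cells. By Sperner's theorem, their probability is at most
$$2^{-X}\binom{X}{\lfloor X/2\rfloor}\le(X+1)^{-1/2}.$$
The variable $X$ is binomial, with $J'$ trials and success probability $\delta=2^{1-\ell}$. Thus $\mathbb E[1/(X+1)]\le1/(\delta(J'+1))$. By Jensen's inequality,
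$$\Pr[W]\le\bigl(\delta(J+1)\bigr)^{-1/2}\le\sqrt{K/(\delta n)} .$$
Summing over the loops proves the lemma. ∎

*Proof of Theorem 6.1.* Consider a large $n$ with $K<\rho(n)<\infty$, and put $\pi_k=\Pr[\tau(w)=k]$. Lemma 6.2 gives $\pi_0\le1/4$ and $\sum_k\pi_k^2\le C/\sqrt n$.

Changing one letter changes $\tau$ by at most one, so its variance is at most $n/4$ by the Efron–Stein inequality [3, Chapter 3]. By Chebyshev's inequality, $\tau$ lies within $\sqrt n$ of its mean with probability at least $3/4$. Hence some set of at most $3\sqrt n$ positive values has probability at least $1/2$. By the Cauchy–Schwarz inequality,
$$\frac1{12\sqrt n}\ \le\ \sum_{k\ge1}\pi_k^2\ \le\ \frac C{\sqrt n}.\tag{4}$$

Suppose that $R$ is unbounded, and apply Lemma 4.1. Let $n(t)$ be the length of the states in $B_t$, and let $Q(t)$ count the pairs $y\approx y'$ in $B_t$. The block has at least $t$ classes, so $t\le\rho(n(t))\le n(t)$ for $t\ge2$. In particular, the estimates above apply for large $t$.

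We then have $\frac34 2^{n(t)}\le|B_t|\le2^{n(t)}$. Since $|B_t|$ grows at most exponentially in $t$, we get $n(t)=\Theta(t)$. By (4),
$$Q(t)/|B_t|^2=\Theta(t^{-1/2}).$$
But $Q(t)$ and $|B_t|$ are positive $\mathbb N$-rational sequences. By Fact 2.1, along some arithmetic progression this quotient is asymptotic to $\kappa t^e\lambda^t$, with $\kappa,\lambda>0$ and $e\in\mathbb Z$. No such function is $\Theta(t^{-1/2})$. ∎

**Remark 6.3.** Stan and Lin also use the one-sided announcement $\forall i:\langle i\rangle\neg m_i$. On a set of states closed under making children muddy, it agrees with $\mathit{ign}$, and announcing it preserves that closure property. So Theorem 6.1 holds for it too whenever $S$ is closed in this way.

## 7 Examples

### 7.1 Children in a Circle

Re-encoding can help outside the two classes of Theorem 3.5.

**Proposition 7.1.** *There are a muddy children puzzle and an announcement, both invariant under rotations and reflections, such that $R$ is unbounded and $L_\preceq$ is not regular, but $\preceq$ has a regular encoding by words. The propositions and indistinguishability relations are regular in that encoding too.*

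*Proof.* The children stand in a circle. The father announces that the muddy ones form a non-empty arc that is not the whole circle:
$$S=0^*1^+0^+\ \cup\ 0^+1^+\ \cup\ 1^+0^+1^+ .$$
Iterate $\exists i:m_i\wedge\langle i\rangle\neg m_i$. An arc survives a round exactly when an arc obtained by cleaning one child is still present. So $S_k$ consists of the arcs with more than $k$ children, and $R(n)=n-1$ for $n\ge2$. For $k,l\ge1$, we have $1^k0^l\preceq0^k1^l$ if, and only if, $k\le l$. Hence $L_\preceq$ is not regular.

Encode a state instead by the triple $(n,a,l)$ in binary, where $0\le a<n$ is the start of the arc and $0<l<n$ is its length. Write agents in binary too. Child $i<n$ is muddy exactly when $a\le i<a+l$ or $i+n<a+l$. Indistinguishability is first-order definable from this. Finally, $(n,a,l)\preceq(n',a',l')$ means $n=n'$ and $l\le l'$. All these relations are Presburger-definable, hence regular. ∎

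### 7.2 A Limit of Symmetry Reduction

The counting abstraction replaces each orbit by one element. It changes the sizes of the classes, and so escapes Theorem 5.1. It does preserve their number, which can be an obstruction on its own.

**Theorem 7.2.** *There is a symmetric pair $(\mathcal M,\varphi)$, whose indistinguishability relations are equivalences, with the following property. No layered preorder with blocks indexed by $n\ge1$, the $n$-th having $\Theta(R(n))$ classes, has a regular encoding. In particular, the disappearance relation of its counting abstraction has no regular encoding and is not Presburger-definable.*

*Proof.* We simulate a counter machine, as in the undecidability proof of [16, §4], but store the counters as numbers of hats.

**Simulation.** A *token machine* has a finite set $Q$ of control states and a finite set $H$ of piles. Each non-halting state $q$ has one instruction $(q,x,y,r,r')$. If pile $x$ is non-empty, the machine moves a token from $x$ to $y$ and enters $r$. Otherwise it enters $r'$. It starts in state $\iota$, with $N$ tokens in pile $z$ and none elsewhere. Suppose that it always halts, after $T(N)$ steps. The configurations along each run are then distinct.

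Let $S=QH^*$, with one proposition per letter. Agent $i$ cannot distinguish states that agree outside positions $0$ and $i$. This is a regular Kripke structure. A state represents the configuration given by its first letter and its letter counts. Let $\varphi$ be the negation of
$$
\begin{aligned}
&\bigl(\iota_0\wedge\forall i:(i=0\vee z_i)\bigr)\\
&\quad\vee\bigvee_{(q,x,y,r,r')}\Bigl(r_0\wedge\exists i:\bigl(y_i\wedge\neg\langle i\rangle(q_0\wedge x_i)\bigr)\Bigr)\\
&\quad\vee\bigvee_{(q,x,y,r,r')}\Bigl(r'_0\wedge(\forall i:\neg x_i)\wedge\neg\langle0\rangle q_0\Bigr),
\end{aligned}
$$
where subscripts denote positions.

The first line describes the initial configuration. The other two say that a state representing a predecessor configuration has been removed. By induction, the first $k$ rounds remove exactly the states representing the first $k$ configurations of the run. Thus the pair is symmetric with $c=1$, and $R(N+1)=T(N)+1$.

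**The machine.** Use piles $z,a,a',b,d,d'$. First move one token from $z$ to each of $a$ and $d$, halting if this is impossible. Stage $i\ge1$ starts with $i!$ tokens in $a$, $i$ in $d$, and the rest in $z$. It has three steps.

1. Move one token from $z$ to $d$.
2. Move the tokens of $d$ to $d'$ one at a time. After each such move, transfer all of $a$ to $a'$ and back, moving one token from $z$ to $b$ for each token that enters $a'$.
3. Empty $d'$ into $d$, then $a$ into $z$, then $b$ into $a$.

This takes $O((i+1)!)$ steps and sets up stage $i+1$.

In some stage $i=i_N$, the machine finds $z$ empty when it needs a token. At that moment, $a$ and $a'$ together hold $i!$ tokens, and the machine gathers them in $a$. Until $a$ is empty, it then transfers all of $a$ to $a'$ and back and drops one token into $z$. After that it halts. This last phase takes $\Theta((i!)^2)$ steps, and the earlier stages take $O((i+1)!)=O((i!)^2)$ steps in total. Hence
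$$R(N+1)=\Theta\bigl((i_N!)^2\bigr),\qquad i_N\to\infty,$$
where we set $i_N=1$ for $N<2$.

**The obstruction.** Take a layered preorder as in the statement. Its numbers of classes per block are unbounded. For some constants $c_1,c_2>0$, they all lie in
$$\bigcup_{i\ge1}\,\bigl[c_1(i!)^2,\ c_2(i!)^2\bigr].$$
Suppose it has a regular encoding. By Lemma 4.1 and Fact 2.1, there is a sequence of blocks whose numbers of classes tend to infinity with bounded ratios between consecutive terms. Crossing the gap after the $i$-th interval requires a ratio of at least $c_1(i+1)^2/c_2$. This is impossible for large $i$. ∎

## 8 Related and Future Work

**Related Work.** The closest result is the observation in [16, §6.4] that the classical puzzle has a non-regular disappearance relation in the standard encoding. We know of no earlier lower bound for these relations that holds under all encodings. Other initial announcements for the puzzle are studied by Gierasimczuk and Szymanik [11], who use generalized quantifiers and a counting representation, and by van Ditmarsch [6]. The quantity $\rho(n)$ in §6 is a covering radius. Meyerovitch and Young [14] compute its growth rate for primitive sofic shifts, whereas we need the distribution of the distance, for arbitrary regular languages.

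Classical methods for excluding automatic presentations include growth arguments [2, 12] and Delhommé's decomposition technique [5]. Colcombet and Löding [4] prove a rigidity theorem for presentations of finite-powerset structures. It offers another approach to the classical puzzle if the relation "child $i$ is muddy in state $s$" is also required to be regular. Our theorems assume nothing about the encoded propositions or indistinguishability relations.

Several of our ingredients are known. The pumping pattern comes from [15, 17]. Kuske, Liu and Lohrey [13] exploit the link between class sizes in automatic equivalence relations and numbers of runs of automata. Flajolet [9] uses forbidden asymptotic forms to separate classes of languages. The use of Sperner's theorem for anti-concentration is due to Erdős [7].

**Future Work.** Theorem 5.1 and Proposition 7.1 leave open which families of symmetry groups prevent a regular encoding. We also do not know whether Theorem 6.1 holds for the one-sided announcement without the closure assumption of Remark 6.3. Finally, our bounds concern the full disappearance relation. They do not exclude procedures that learn a smaller certificate for a particular property, or that use automata with counters.
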